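# The Price of Slow Policy Transformation in Stochastic, Discrete Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine how quickly the information bound of the value-of-information criterion can be annealed without harming regret. We require that the Kullback-Leibler divergence between the policies at rounds $k$ and $k+1$ be at most $\varphi_k$. Among all non-increasing schedules, we characterize those that permit sub-linear regret and those that permit logarithmic regret. The critical schedule for the latter is $\varphi_k=c^2/(2k^2\log^2k)$, where the optimal regret is exactly $e^{\pi/c}$ times the Lai-Robbins bound. We also treat the Lagrangian form of the criterion, in which policy information is bought at a price. The critical price is $\lambda k^2$ per nat, and its exact effect is to add $\lambda/2$ to the gap of every sub-optimal arm. One policy attains both limits.

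## 1. Introduction

A multi-armed bandit is a reinforcement-learning environment with a single state. A gambler repeatedly pulls one of several arms and must divide the pulls between learning the mean pay-outs and playing the arm that looks best. Performance is measured by regret. Lai and Robbins [1] found the smallest asymptotic regret available to a gambler who does well on every instance. It is an explicit multiple of the logarithm of the number of pulls.

Sledge and Príncipe [2] approached this problem through Stratonovich's value of information. Their criterion maximizes reward subject to a bound on the divergence between the new policy and a prior. They read this divergence as the cost of transforming the policy during one round. They then pass to a Lagrangian and anneal its multiplier, which leads to the algorithms VoIMix and AutoVoIMix. They also suggest annealing the information bound itself, but do not analyze it.

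In this paper, we ask how small that bound can be when the prior is the preceding policy. In other words, how much must a gambler be allowed to change its mind at round $k$, and what does a smaller allowance cost?

The answer is geometric. A divergence bound is a speed limit in the Fisher-Rao metric, in which any two vertices of the probability simplex are a distance $\pi$ apart. Let $H(T)$ be the round by which a gambler who sets out at round $T$ can cover this distance. For regular schedules, we prove that the Lai-Robbins formula holds with $\log T$ replaced by $\log H(T)$. The allowance can therefore be as small as $k^{-2}$ at no first-order cost, and the transition occurs at $(k\log k)^{-2}$.

The Lagrangian form behaves differently. A hard bound limits recovery from rare mistakes, whereas a price is also paid for the routine decay of the exploration rate. The sharp constant for this second cost comes from Hardy's inequality.

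Section 2 reviews earlier work. Section 3 states the results and describes the optimal policy. Section 4 evaluates the results for particular schedules, and section 5 concludes. All proofs are in appendix A.

## 2. Literature Review

Several policies attain the Lai-Robbins bound, including KL-UCB [3]. Their analyses place no limit on how much the arm-selection distribution changes between rounds. Our lower bounds use the change-of-measure inequality of Garivier, Ménard, and Stoltz [4].

Divergence bounds between successive policies underlie relative-entropy policy search [5] and trust-region policy optimization [6]. Belousov and Peters [7] studied such updates on bandits. Lazić et al. [8] showed that the trust-region update with a fixed radius can have linear regret on two arms. These works analyze particular updates, while we optimize over all policies that respect the bound. Work on divergence-regularized bandits [9] measures divergence from a fixed reference, which changes the comparator but not the speed of learning. Switching constraints [10] and movement costs [11] restrict the realized arms instead of their distribution.

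The closest statistical idea is due to Fan and Glynn [12]. They showed that multiplying exploration by $1+b$ lightens the regret tail to exponent $-(1+b)$, and that such a trade-off is unavoidable. Degenne et al. [13] also inflate exploration to gain confidence. In our problem, the required confidence is not specified in advance but is forced by the geometry of the simplex. Our policy borrows the pattern of estimating, testing, and falling back on heavy exploration from Lattimore and Szepesvári [14].

The link between small divergences and Fisher-Rao length is classical [15], and it is the basis of thermodynamic length [16]. Our price bound is a discrete, entropic form of Hardy's inequality [17]. To our knowledge, neither the admissible annealing rates nor the resulting regret constants have been determined before.

## 3. Methodology

There are $K\ge2$ arms with independent rewards. The rewards are known to be either all Bernoulli or all unit-variance Gaussian. An instance is a vector of means $\mu^i\in(0,1)$ with a unique best arm $*$. We write $\mathrm{kl}(x,y)$ for the divergence between the reward laws with means $x$ and $y$, and we set
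$$\delta_i=\mu^*-\mu^i,\qquad \kappa_i=\mathrm{kl}(\mu^i,\mu^*).$$

At round $k$, a policy forms a distribution $p_k$ from the past and from independent random seeds. It then draws an arm from $p_k$. Let $N^i(T)$ count the pulls of arm $i$ through round $T$. The regret is $R_T=\sum_i\delta_i\,\mathbb E N^i(T)$. A policy is *consistent* if $R_T=o(T^\eta)$ for every $\eta>0$ and every instance.

### 3.1. Value of Information

The transformation cost at round $k$ is $D_k=D_{\rm KL}(p_{k+1}\|p_k)$. It enters the problem in two ways.

> **Constraint Term: Information Bound.** A *schedule* is a deterministic, non-increasing sequence $\varphi_k\in(0,\infty]$. A policy is *admissible* if $D_k\le\varphi_k$ almost surely for every $k$.

> **Penalty Term: Information Price.** Given deterministic prices $\lambda_k\ge0$, the *free-energy regret* is $F_T=R_T+\mathbb E\sum_{k\le T}\lambda_kD_k$. Zero prices give the ordinary regret.

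We define the speed, the length, and the recovery horizon of a schedule by
$$v_k=\sqrt{2\varphi_k},\qquad \Lambda(m,n)=\sum_{m\le k<n}v_k,\qquad H(T)=\min\{n:\Lambda(T,n)\ge\pi\}.$$
Let $h(T)=\log H(T)$. A schedule is *regular* if $H$ is finite, $h(2T)/h(T)\to1$, and $\varphi_k\ge k^{-2-o(1)}$. The unconstrained problem, $\varphi_k=\infty$, is regular with $h(T)\sim\log T$.

We prove three results. The first two apply to every schedule.

**Sub-Linear Regret.** Some admissible policy has $R_T=o(T)$ on every instance if and only if $\sum_k\sqrt{\varphi_k}=\infty$ (see proposition A.6).

**Logarithmic Regret.** Some admissible policy has $R_T=O(\log T)$ on every instance if and only if there is a constant $C$ with $H(T)\le T^C$ for all large $T$ (see proposition A.7).

**Exact Constant.** Suppose that the schedule is regular and that $\lambda_k/k^2\to\lambda\in[0,\infty]$. On every instance, every admissible, consistent policy satisfies
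$$\liminf_{T\to\infty}\frac{F_T}{\log H(T)}\ \ge\ \sum_{i\ne*}\frac{\delta_i+\lambda/2}{\kappa_i}. \tag{1}$$
One admissible, consistent policy attains (1) as a limit on every instance and for every finite $\lambda$ (see propositions A.3 and A.5).

Informally, a gambler who sits at the wrong vertex at round $T$ loses until about round $H(T)$. This mistake must have probability about $1/H(T)$, which takes $h(T)/\kappa_i$ pulls of arm $i$. Meanwhile, an exploration probability $p_k^i$ that decays like $1/k$ contributes about $p_k^i/(2k^2)$ to $D_k$. This accounts for the term $\lambda/2$.

### 3.2. Value-of-Information Policies

Our policy, GeoMix, works with square roots of probabilities. As in VoIMix, it has an exploitation component and an exploration component.

> **$x_k$: Base Term.** This unit vector moves along a great circle toward the coordinate vector of an *incumbent* arm. The incumbent changes only when a stringent test is passed.

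> **$z_k$: Exploration Term.** This small vector contains a floor $f_k$, which keeps the divergences finite. It also contains one bump $a_k$ per epoch, scaled to deliver a requested number of pulls of each arm.

Epoch $j$ consists of the rounds $t_j\le k<t_{j+1}$. A *plan* specifies deterministic epoch boundaries $t_j$, confidence levels $b_j$, bumps $a_k\ge0$, floors $f_k>0$, and angular steps $s_k\ge0$. It must have the following properties.

- **(P1)** $t_{j+1}\ge2t_j$. The levels are non-decreasing, with $b_j\ge\max(j,256)$, $b_{j+1}=O(b_j)$, and $b_j=t_j^{o(1)}$.
- **(P2)** $f_k=O(k^{-3/4})$. On epoch $j$, we have $a_{t_j}=0$, $\sum_k a_k^2=1$, and $a_k=O(t_j^{-1/2})$.
- **(P3)** For large $j$, the steps $s_k$ with $t_{j+1}\le k<e^{b_{j-1}}$ sum to at least $\pi/2$.

**Algorithm 1: GeoMix**

Set $\varepsilon_j=b_j^{-1/8}$ and $Q_j=\lceil b_j^2\rceil$. Play uniformly before round $t_1$. Let $x_{t_1}=K^{-1/2}(1,\dots,1)$, let $M_0^i=0$, and make arm 1 the incumbent. For each epoch $j=1,2,\dots$:

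1. Compute the counts $N^i$ and empirical means $\hat\mu^i$ from the rounds before $t_j$, with $\hat\mu^i=0$ for an unplayed arm. Let $\ell$ maximize $\hat\mu^i$, and set $y=\hat\mu^\ell-\varepsilon_j$.
2. The test passes if $N^\ell\ge Q_j$ and every $i\ne\ell$ satisfies
$$\hat\mu^i<y\quad\text{and}\quad\min(N^i,Q_j)\,\mathrm{kl}(\hat\mu^i,y)\ge(1+\varepsilon_j)b_j.$$
If it passes, then $\ell$ becomes the incumbent.
3. If the test fails or $i=\ell$, set $m_j^i=2Q_{j+1}$. Otherwise, let $m_j^i$ be the point of $[2\sqrt{b_{j+1}},2Q_{j+1}]$ nearest to $(1+\sqrt{\varepsilon_j})\,b_{j+1}/\mathrm{kl}(\hat\mu^i,y)$. Set $M_j^i=\max(M_{j-1}^i,m_j^i)$ and $n_j^i=M_j^i-M_{j-1}^i$.
4. At each round $k$ of the epoch, play
$$z_k^i=f_k+a_k\sqrt{n_j^i},\qquad w_k=x_k+z_k,\qquad p_k^i=(w_k^i)^2/|w_k|^2.$$
Obtain $x_{k+1}$ by rotating $x_k$ through the angle $s_k$ toward the incumbent's coordinate vector, stopping on arrival.

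Here $|\cdot|$ is the Euclidean norm. The plans are constructed in appendix A. They depend only on $K$ and the schedule.

## 4. Worked Schedules

We report no simulations, since the results are asymptotic. We instead evaluate them for several schedules. Let $C(\mu)=\sum_{i\ne*}\delta_i/\kappa_i$ be the Lai-Robbins constant.

| Information bound $\varphi_k$ | Optimal regret |
|---|---|
| $\omega\big((k\log k)^{-2}\big)$ | $\sim C(\mu)\log T$ |
| $\tfrac12c^2(k\log k)^{-2}$ | $\sim e^{\pi/c}\,C(\mu)\log T$ |
| $o\big((k\log k)^{-2}\big)$ | not $O(\log T)$ on all instances |
| $\tfrac12c^2(k\log k\log\log k)^{-2}$ | $\sim C(\mu)(\log T)^{e^{\pi/c}}$ |
| $(k\log^{1+\eta}k)^{-2}$, $\eta>0$ | linear on some instance |

**Information Bound and Performance.** If $v_k\,k\log k\to c\in[0,\infty]$, then $\Lambda(T,T^r)\to c\log r$ for each $r>1$. Hence $h(T)/\log T\to e^{\pi/c}$, which gives the first three rows. For the fourth row, comparison with an integral gives
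$$\log\log\log H(T)=\log\log\log T+\pi/c+O(1/T).$$
The order $\log^{1+2\theta}T$ stated for AutoVoIMix in [2] is thus the best possible under this schedule when $e^{\pi/c}=1+2\theta$. The last row has $\sum_k\sqrt{\varphi_k}<\infty$.

**Information Price and Performance.** Without a hard bound, prices $\lambda_k=o(k^2)$ have no first-order effect. Prices with $\lambda_k/k^2\to\infty$ make the free-energy regret of every consistent policy super-logarithmic. When both terms are critical, the optimum is
$$F_T\sim e^{\pi/c}\sum_{i\ne*}\frac{\delta_i+\lambda/2}{\kappa_i}\,\log T.$$
The bound and the price are therefore not interchangeable, although they are dual within a single round. The bound multiplies the number of exploratory pulls, while the price adds to the cost of each one.

## 5. Conclusions

In this paper, we characterized the annealing schedules for the information bound that allow sub-linear and logarithmic regret. For regular schedules, we found the exact constant, including the effect of a price on information. The factor $e^{\pi/c}$ reflects the diameter of the simplex, and the term $\lambda/2$ reflects the constant in Hardy's inequality.

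The results concern a fixed instance, and the lower-order terms of GeoMix may be large. We have not found the exact constant for irregular schedules. It also remains open whether a Gibbs-type update can attain (1).

## Appendix A

We first prove the lower bounds and then analyze algorithm 1. We use two standard facts.

The first is inequalities (6) and (11) of [4]. Suppose that $\mathbb P'$ differs from $\mathbb P$ only by changing $\mu^i$ to $\mu'$. If the event $A$ is determined by the seeds and the first $m$ rounds, then
$$\mathrm{kl}(\mu^i,\mu')\,\mathbb EN^i(m)\ge\mathbb P(A)\log\frac1{\mathbb P'(A)}-\log2. \tag{A1}$$

The second is the maximal Chernoff bound, which follows from Ville's inequality for the likelihood ratio. Let $\bar X_n$ be the average of the first $n$ rewards of an arm with mean $\mu$. For $r,L>0$,
$$\mathbb P\big(\exists n\ge r:\ \bar X_n<\mu,\ r\,\mathrm{kl}(\bar X_n,\mu)\ge L\big)\le e^{-L}. \tag{A2}$$
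The same holds for $\bar X_n>\mu$. Both reward families satisfy $\mathrm{kl}(x,y)\ge(x-y)^2/2$, so
$$\mathbb P\big(\exists n\ge r:\ |\bar X_n-\mu|\ge\varepsilon\big)\le2e^{-r\varepsilon^2/2}. \tag{A3}$$

We begin with three deterministic inequalities.

**Proposition A.1.**

(i) Let $0<\beta<1/2$ and $\theta(x)=2\arcsin\sqrt{\beta+(1-2\beta)x}$. If $D_{\rm KL}(p'\|p)\le v^2/2$, then $|\theta(p'^i)-\theta(p^i)|\le v(1+v/\beta)$ for each $i$.

(ii) If $p$ and $p'$ are positive distributions with coordinate-wise square roots $u$ and $u'$, then
$$D_{\rm KL}(p'\|p)\le2|u'-u|^2\Big(1+\frac{|u'-u|}{\min_iu^i}\Big).$$

(iii) Let $q_k$ be the mass that $p_k$ gives to a fixed set of arms. For $1\le k_0\le m$,
$$\sum_{k_0\le k<m}k^2D_k\ \ge\ \frac12\sum_{k_0\le k<m}q_k-mq_m.$$

**Proof:** (i) Let $y=\beta+(1-2\beta)p^i$, and define $y'$ likewise. By data processing, the Bernoulli divergence $\int_y^{y'}\frac{y'-x}{x(1-x)}\,dx$ is at most $v^2/2$. Let $V_-$ and $V_+$ be the extreme values of $x(1-x)$ between $y$ and $y'$. Then $|y'-y|\le v\sqrt{V_+}\le v/2$. Hence $V_+\le V_-+v/2$, while $V_-\ge\beta/2$. The derivative of $2\arcsin\sqrt x$ is $(x(1-x))^{-1/2}$. The change in $\theta$ is therefore at most $v\sqrt{V_+/V_-}\le v(1+v/\beta)$.

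(ii) The divergence equals $\sum_i(u^i)^2g(u'^i/u^i)$, where $g(r)=2r^2\log r-r^2+1$. We have $g(1)=g'(1)=0$ and $g''(r)=4(1+\log r)\le4r$. Taylor's theorem gives $g(r)\le2(r-1)^2\max(1,r)$, and the claim follows.

(iii) Apply the variational formula for the divergence to $-1/k$ times the indicator of the set. This gives
$$D_k\ge-\frac{q_{k+1}}k-\log\big(1-(1-e^{-1/k})q_k\big)\ge-\frac{q_{k+1}}k+\Big(\frac1k-\frac1{2k^2}\Big)q_k.$$
Thus $k^2D_k\ge q_k/2+(k-1)q_k-kq_{k+1}$, and the last two terms telescope. ∎

We next show that a slow gambler must explore more.

**Proposition A.2.** Consider an admissible, consistent policy. Let $n=n_T\ge T$ and $\sigma=\sigma_T\in(0,1]$, with $\sigma\ge T^{-o(1)}$. Suppose that, for each large $T$, either $n\le8T$ or $\Lambda(T,n)\le\pi-\sigma$. Then, for $i\ne*$,
$$\kappa_i\,\mathbb EN^i(4T)\ge(1-o(1))\log n.$$

**Proof:** Choose a deterministic round $m\in[2T,4T)$ with
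$$\mathbb Ep_m^i\le\mathbb EN^i(4T)/(2T)\le T^{-1+o(1)}.$$
Set $\beta=T^{-1/2}$ and $A=\{p_m^i\le\beta,\ N^i(m-1)\le T\}$. Markov's inequality gives $\mathbb P(A)\to1$. Let $\mathbb P'$ raise the mean of arm $i$ to some $\mu'\in(\mu^*,1)$. We claim that $\mathbb P'(A)\le n^{-1+o(1)}$.

Suppose that $n\le8T$. On $A$, the other arms receive at least $T-1$ of the first $4T$ pulls. The claim then follows from consistency under $\mathbb P'$.

Suppose that $n>8T$. Since $Tv_{2T}\le\Lambda(T,n)\le\pi$, we have $v_k\le\pi/T$ for $k\ge m$. On $A$, proposition A.1(i) shows that, for $m\le k\le n$ and large $T$,
$$\theta(p_k^i)\le\theta(\beta)+(\pi-\sigma)(1+\pi T^{-1/2})\le\pi-\sigma+O(T^{-1/4})\le\pi-\sigma/2.$$
It follows that $\beta+1-p_k^i\ge\sin^2(\sigma/4)\ge\sigma^2/40$, and hence that $1-p_k^i\ge\sigma^2/80$. There are at least $n/2$ such rounds, so
$$\mathbb E'[n-N^i(n)]\ge\mathbb P'(A)\,n\sigma^2/160.$$
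Consistency again gives the claim.

Now apply (A1) to the first $m-1$ rounds, and let $\mu'\downarrow\mu^*$. ∎

**Proposition A.3.** If the schedule is regular and $\lambda_k/k^2\to\lambda\in[0,\infty]$, then (1) holds for every admissible, consistent policy.

**Proof:** Apply proposition A.2 with $2T$ in place of $T$, with $n=\max(2T,H(T)-1)$, and with $\sigma=\min(1,\Lambda(T,2T))$. Regularity gives $\sigma\ge T^{-o(1)}$. If $n>16T$, then
$$\Lambda(2T,n)=\Lambda(T,n)-\Lambda(T,2T)<\pi-\sigma,$$
so the hypotheses hold. Since $h$ is monotone and slowly varying, we obtain
$$\liminf_T\ \mathbb EN^i(T)/h(T)\ge1/\kappa_i. \tag{A4}$$
This proves (1) for $\lambda=0$.

Otherwise, fix $0<\lambda'<\lambda$, and choose $k_0$ so that $\lambda_k\ge\lambda'k^2$ for $k\ge k_0$. Let $q_k=1-p_k^*$ and $S(T)=\mathbb E\sum_{k\le T}q_k$. It suffices to consider a sequence of $T$ along which $F_T/h(T)$ is bounded. Along it, $S(T)=O(h(T))$.

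Fix $B>1$. Since $\sum_{T/B<m\le T}1/m\to\log B$, some $m$ in this range has $m\,\mathbb Eq_m\le S(T)/(\log B-o(1))$. Proposition A.1(iii), (A4), and $h(m-1)\sim h(T)$ give
$$\mathbb E\sum_{k_0\le k<m}k^2D_k\ge\frac{S(m-1)-k_0}2-m\,\mathbb Eq_m\ge h(T)\Big(\sum_{i\ne*}\frac1{2\kappa_i}-o(1)-O\big(1/\log B\big)\Big).$$
Multiply by $\lambda'$ and add the regret bound that follows from (A4). Then let $B\to\infty$ and $\lambda'\uparrow\lambda$. ∎

We now turn to algorithm 1. Let $e_*$ be the coordinate vector of the best arm. We call round $k\ge t_1$ a *detour* if $x_k\ne e_*$ or $x_{k+1}\ne e_*$.

**Proposition A.4.** For every plan and instance,
$$\mathbb E\sum_k(1+\log^2k)\,\mathbf 1\{k\text{ is a detour}\}<\infty.$$
Moreover, if $i\ne*$ and $T$ lies in epoch $J$, then $\mathbb EM_J^i$ and $\mathbb EN^i(T)$ are both at most $(1+o(1))\,b_{J+1}/\kappa_i$.

**Proof:** Below, $C$ and $c$ denote positive constants that may depend on the plan and the instance.

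*Requested pulls are delivered.* Since $n_j^i\le2Q_{j+1}=t_j^{o(1)}$, we have $|z_k|\le t_j^{-1/2+o(1)}$ on epoch $j$. Also, $p_k^i\ge a_k^2n_j^i(1-2|z_k|)$. The errors are summable over epochs, so on every path,
$$\sum_{k<t_j}p_k^i\ge M_{j-1}^i-C.$$
For $0<\varepsilon<1$, the process $\exp\big(-\varepsilon N^i(T)+(1-e^{-\varepsilon})\sum_{k\le T}p_k^i\big)$ is a supermartingale. Using $1-e^{-\varepsilon}\ge\varepsilon-\varepsilon^2/2$, we find that the counts at the start of epoch $j$ obey
$$\mathbb P\big(N^i<(1-\varepsilon)M_{j-1}^i,\ M_{j-1}^i\ge r\big)\le Ce^{-\varepsilon^2r/2}. \tag{A5}$$

*The incumbent is rarely wrong.* Suppose that test $j$ passes with $\ell\ne*$. One possibility is that $y\ge\mu^\ell$. Since $N^\ell\ge Q_j$, (A3) bounds its probability by $2Ke^{-b_j^{7/4}/2}$. Otherwise, $\hat\mu^*<y<\mu^*$, and so
$$\min(N^*,Q_j)\,\mathrm{kl}(\hat\mu^*,\mu^*)\ge(1+\varepsilon_j)b_j.$$
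A union bound in (A2) over $r=1,\dots,Q_j$ bounds this probability by $Q_je^{-(1+\varepsilon_j)b_j}$.

Suppose next that test $j-1$ fails, so that every $M_{j-1}^i\ge2Q_j$. Let $\delta$ be the smallest positive gap. We apply (A5) with $\varepsilon=1/2$, and then (A3). Outside an event of probability $Ce^{-cb_j^2}$, every arm has $N^i\ge Q_j$ and $|\hat\mu^i-\mu^i|<\delta/4$ at the start of epoch $j$. For large $j$, test $j$ then passes, because $Q_j\delta^2/32\ge2b_j$.

A wrong incumbent in epoch $j$ requires a wrong pass at $j$, a wrong pass at $j-1$, or failures at both. Hence,
$$\mathbb P(\text{the incumbent of epoch }j\text{ is wrong})\le Cb_j^2\exp\big(-b_{j-1}-b_{j-1}^{7/8}\big). \tag{A6}$$

*Detours are negligible.* The base stays in the non-negative orthant, so its angle to $e_*$ is at most $\pi/2$. Let (P3) hold for $j\ge j_0$, and suppose that $k\ge e^{b_{j_0-1}}$ is a detour. Let $j$ be the last epoch begun by round $k$ with a wrong incumbent, or $j=j_0$ if there is no such epoch after $j_0$.

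The base is steered toward $e_*$ in all rounds from $t_{j+1}$ through $k$. Property (P3) therefore forces $k<e^{b_{j-1}}$. In particular, $j>j_0$, so the incumbent of epoch $j$ is wrong. By (A6), the expectation in the statement is at most
$$C+C\sum_jb_j^2(1+b_{j-1}^2)\,e^{-b_{j-1}^{7/8}},$$
which is finite by (P1).

*Requests are nearly minimal.* Let $E_j$ be the event that, at the start of epoch $j$, every arm has $N^i\ge(1-\varepsilon_j)M_{j-1}^i$ and $|\hat\mu^i-\mu^i|\le\varepsilon_j$. For $j\ge2$, we always have $M_{j-1}^i\ge2\sqrt{b_j}$. Thus (A5) and (A3) give
$$\mathbb P(E_j^c)\le Ce^{-b_j^{1/4}/2}.$$

For large $j$, the event $E_j$ implies that $\ell=*$ and that, for $i\ne*$, we have $\hat\mu^i<y$ and $\mathrm{kl}(\hat\mu^i,y)=\kappa_i+O(\varepsilon_j)$. On $E_{j-1}$, whatever the outcome of test $j-1$, it follows that $m_{j-1}^*=2Q_j$ and
$$m_{j-1}^i\ge\big(1+\sqrt{\varepsilon_{j-1}}-O(\varepsilon_{j-1})\big)\,b_j/\kappa_i.$$
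The square-root margin dominates all terms of order $\varepsilon_{j-1}$. So, on $E_{j-1}\cap E_j$, test $j$ passes with $\ell=*$, and $m_j^i\le(1+o(1))b_{j+1}/\kappa_i$ for $i\ne*$.

Since $M_J^i=\max_{j\le J}m_j^i$, we conclude that
$$\mathbb EM_J^i\le(1+o(1))\frac{b_{J+1}}{\kappa_i}+C+\sum_{j\ge2}2Q_{j+1}\,\mathbb P(E_{j-1}^c\cup E_j^c).$$
The last sum is finite by (P1).

Finally, $|w_k|\ge1$ always holds. Outside detours, for $i\ne*$ and any $\eta>0$,
$$p_k^i\le(z_k^i)^2\le(1+\eta)a_k^2n_j^i+(1+1/\eta)f_k^2.$$
Summing over $k$ gives $\mathbb EN^i(T)\le(1+\eta)\mathbb EM_J^i+O_\eta(1)$. ∎

It remains to construct admissible plans. Let $u_k=w_k/|w_k|$ and $d_k=|u_{k+1}-u_k|$. Radial projection onto the unit ball is a contraction, and the bumps vanish at epoch boundaries. For every $k$ in epoch $j$, therefore,
$$d_k\le s_k+\sqrt K\,|f_{k+1}-f_k|+|a_{k+1}-a_k|\sqrt{2KQ_{j+1}}. \tag{A7}$$
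When $|z_k|\le1$, we have $\min_iu_k^i\ge f_k/2$. Proposition A.1(ii) then gives
$$D_k\le2d_k^2(1+2d_k/f_k). \tag{A8}$$
These estimates hold on every path and do not involve the instance. We may start a plan at a late epoch, so it suffices to check admissibility for large $k$. Up to and including round $t_1$, the policy is uniform.

**Proposition A.5.** For every regular schedule, there is a plan for which algorithm 1 is admissible and consistent, and
$$\limsup_T\frac{\mathbb EN^i(T)}{h(T)}\le\frac1{\kappa_i}\quad(i\ne*),\qquad\limsup_T\frac{\mathbb E\sum_{k\le T}k^2D_k}{h(T)}\le\sum_{i\ne*}\frac1{2\kappa_i}.$$
It therefore attains (1) whenever $\lambda$ is finite.

**Proof:** *The plan.* Since $h$ is slowly varying, $h(T)=T^{o(1)}$. We can also choose integer ratios $t_{j+1}/t_j\ge3$ that tend to infinity so slowly that $h(t_{j+4})/h(t_j)\to1$. Set
$$b_j=h(t_{j+3}),\qquad f_k=k^{-3/4},\qquad\tilde v_k=\min\Big(v_k,\frac{\log k}k\Big),\qquad s_k=\frac{1-k^{-1/5}}2\,\tilde v_k.$$
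Regularity gives $\tilde v_k=k^{-1+o(1)}$.

Let $L_j=\log(t_{j+1}/t_j)$. On epoch $j$, let $a_k$ be $\alpha(k)$ normalized to have a unit sum of squares, where
$$\alpha(t)=t^{-1/2}\sin\big(\pi\log(t/t_j)/L_j\big).$$
Integration over $[t_j,t_{j+1}]$ gives $\int\alpha^2=L_j/2$ and $\int t^2\alpha'^2=L_j/8+\pi^2/(2L_j)$. On the epoch, we also have $\sum_k\alpha(k)^2=L_j/2+O(1/t_j)$ and $k^2(\alpha(k+1)-\alpha(k))^2\le\int_k^{k+1}t^2\alpha'^2$. Hence $a_k=O(k^{-1/2})$, $|a_{k+1}-a_k|=O(k^{-3/2})$, and
$$\sum_{t_j\le k<t_{j+1}}k^2(a_{k+1}-a_k)^2\le\tfrac14+o(1). \tag{A9}$$
Properties (P1) and (P2) follow.

For (P3), we show that $\sum_{T\le k<H(2T)}2s_k\ge\pi$ for large $T$. If some $k\in[2T,H(2T))$ has $v_k>(\log k)/k$, then monotonicity gives $\sum_{k/2\le l\le k}\tilde v_l\ge\frac12\log k$, which suffices. Otherwise, $\tilde v_k=v_k$ throughout that range, and the sum is at least
$$(1-T^{-1/5})\Big(\pi+\sum_{T\le k<2T}\tilde v_k\Big)\ge\pi,$$
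because the inner sum is at least $T^{-o(1)}$. Since $e^{b_{j-1}}=H(t_{j+2})\ge H(2t_{j+1})$, property (P3) holds.

*Admissibility.* By (A7), $d_k\le s_k+k^{-3/2+o(1)}$. By (A8), for large $k$,
$$D_k\le\frac{\tilde v_k^2}2\big(1-k^{-1/5}+k^{-1/2+o(1)}\big)^2\big(1+k^{-1/4+o(1)}\big)\le\frac{\tilde v_k^2}2\le\varphi_k.$$

*Pulls.* If $T$ lies in epoch $J$, then $b_{J+1}\sim h(T)$. Proposition A.4 gives the first inequality of the statement, and consistency follows.

*Information.* We have just shown that $k^2D_k\le\frac12\log^2k$. By proposition A.4, detours contribute $O(1)$ in expectation.

Outside detours, $x_k=x_{k+1}=e_*$. Divide $w_k$ by its coordinate $1+z_k^*$. This leaves $u_k$ unchanged and the norm at least one. The best arm's coordinate becomes constant, and the others become $z_k^i/(1+z_k^*)$. Since $|z_k|\,|z_{k+1}^*-z_k^*|\le k^{-2+o(1)}$, radial projection gives
$$d_k\le|a_{k+1}-a_k|\Big(\sum_{i\ne*}n_j^i\Big)^{1/2}+O(k^{-7/4}).$$
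Now $D_k\le(2+o(1))d_k^2$ by (A8), and $\sum_kk^2k^{-7/2}<\infty$. By (A9), for every $\eta>0$, these rounds contribute at most
$$\big(\tfrac12+\eta\big)\sum_{i\ne*}M_J^i+O_\eta(1)$$
to $\sum_{k\le T}k^2D_k$. Proposition A.4 gives the second inequality.

Lastly, the $D_k$ are bounded, so $\sum_{k\le T}\lambda_kD_k\le(\lambda+\eta)\sum_{k\le T}k^2D_k+O_\eta(1)$. Together with proposition A.3, this shows that (1) is attained. ∎

The final two propositions do not assume regularity.

**Proposition A.6.** An admissible policy with $R_T=o(T)$ on every instance exists if and only if $\sum_k\sqrt{\varphi_k}=\infty$.

**Proof:** Suppose that the sum converges, and choose $T_0$ so that its tail is at most $1/10$. The squared Hellinger distance is at most the divergence, so $\big|\sqrt{p_k^1}-\sqrt{p_{T_0}^1}\big|\le1/10$ for all $k\ge T_0$. On the event $\{p_{T_0}^1\ge1/2\}$, we have $p_k^1\ge1/3$ thereafter. On its complement, we have $p_k^1\le2/3$ thereafter.

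The laws of finite histories are mutually absolutely continuous. One of these two events therefore has positive probability under every instance. The regret is then linear either on every instance where arm 1 is sub-optimal or on every instance where it is optimal.

Suppose that the sum diverges. Start from the uniform distribution, and proceed in stages of at least one round. In stage $j$, move along a straight segment to the mixture with weight $1-1/j$ on the empirical leader at the start of the stage and weight $1/j$ on the uniform distribution.

All coordinates stay at least $1/(jK)$. Since the divergence is at most the chi-squared divergence, Euclidean steps of length up to $\sqrt{\varphi_k/(jK)}$ are admissible. With such steps, every stage ends. Also, $p_k^i\ge1/(kK)$, so every arm is pulled infinitely often. The leader is eventually correct, and $p_k^*\to1$ almost surely. Bounded convergence gives $R_T=o(T)$. ∎

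**Proposition A.7.** An admissible policy with $R_T=O(\log T)$ on every instance exists if and only if there is a constant $C$ with $H(T)\le T^C$ for all large $T$.

**Proof:** Suppose that such a policy exists. By proposition A.6, there is a largest $n_T$ with $\Lambda(T,n_T)\le2$. Proposition A.2, with $\sigma=1$, gives $\log n_T=O(\log T)$. Two consecutive applications of $T\mapsto n_T+1$ cover a length greater than $\pi$. Hence $\log H(T)=O(\log T)$.

Conversely, suppose that $H(T)\le T^C$ for large $T$, and let $g_k=\min(v_k,1/k)$. Then $\sum_{T\le k<H(2T)}g_k\ge1/2$. Indeed, either $g_k=v_k$ throughout $[2T,H(2T))$, or some $k$ in this range has $g_l\ge1/k$ for all $k/2\le l\le k$.

Let $t_{j+1}$ be the first integer with $\sum_{t_j\le k<t_{j+1}}g_k\ge1$. For large $t_1$, we then have $2t_j\le t_{j+1}\le t_j^{C'}$, for a constant $C'\ge2$. For a small $\rho>0$, set
$$f_k=s_k=\rho g_k,\qquad r=\lceil\pi/(2\rho)\rceil,\qquad b_j=(C')^{r+2}\log t_j.$$
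Property (P1) is immediate. Property (P3) holds because each epoch contributes at least $\rho$ to the sum of the steps, and $t_{j+1+r}\le e^{b_{j-1}}$.

On epoch $j$, let $a_k$ be the normalization of
$$\alpha_k=\min\Big(\sum_{t_j\le l<k}g_l,\ \sum_{k\le l<t_{j+1}}g_l\Big)\le1.$$
Since $g_l\le1/t_j$, at least $t_j/4$ rounds have $\alpha_k\ge1/4$. Thus $a_k\le8t_j^{-1/2}$ and $|a_{k+1}-a_k|\le8t_j^{-1/2}g_k$, and (P2) holds.

The floors are positive and non-increasing, so $|f_{k+1}-f_k|\le f_k$. For large $t_1$, (A7) gives $d_k\le c_Kf_k$, where $c_K=2+\sqrt K$. By (A8),
$$D_k\le2c_K^2(1+2c_K)\rho^2v_k^2.$$
This is at most $\varphi_k$ if $\rho$ is small enough in terms of $K$ alone. The plan is therefore admissible, and proposition A.4 gives $R_T=O(b_{J+1})=O(\log T)$. ∎
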